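# Exact Convergence Rates for Non-Local Means over Known Similar Patches: From One Pixel to All Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Non-Local Means estimator of Hu, Li and Liu, which averages over a known set of $n$ similar patches, with fixed patch size and bandwidth. For Gaussian noise they proved that its error at one fixed pixel is almost surely $o(n^{-1/2+\epsilon})$. We first replace this bound by an exact law of the iterated logarithm, valid for any independent noise of finite positive variance and any overlap of the patches. We then treat all $n$ similar pixels simultaneously. When the noise has moments of all orders, we find the exact almost sure exponent of the error in every $\ell^q$ norm, $1\le q\le\infty$. For Gaussian noise, possibly mixed with random impulses, and symmetric patch weights, we go further. The mean squared error has exact almost sure upper order $\log\log n/n$. The largest error obeys an integral test and a Fréchet limit law, and decays as $n^{-1/2+\beta}$ up to logarithms, with an explicit $\beta>0$.

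## 1 INTRODUCTION

The aim of this paper is to determine exactly how fast the Non-Local Means Filter (NL-means) of (Buades et al., 2005) converges when it is applied to similar patches, both at a given pixel and at all the similar pixels together.

We begin with the noise models. To let the number of patches grow, we take the original image $u$ and the noisy image $v$ to be defined on $\mathbb Z^2$, with $0\le u\le255$. Throughout the paper the values $v(k)$ are independent. In the *mixed noise model*,
$$v(k)=\begin{cases}u(k)+\eta(k)&\text{with probability }1-p,\\ \text{an impulse}&\text{with probability }p,\end{cases}$$
where $\eta(k)\sim N(0,\sigma^2)$, $\sigma>0$, $0\le p<1$, the impulses are uniform on a fixed subinterval of $[0,255]$, and all choices are independent. Gaussian noise is the case $p=0$.

For Gaussian noise, let $v^0_n(i)$ be the NL-means estimate of $u(i)$ computed from $n$ similar patches. Its consistency is the similarity principle of (Li et al., 2011). The main theorem of (Hu et al., 2012), proved in (Hu et al., 2016), states that for a fixed pixel $i$ and any $\epsilon>0$,
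$$v_n^0(i)-u(i)=o(n^{-1/2+\epsilon})\quad\text{almost surely.}\tag{1}$$
These papers also give a central limit theorem under a stationarity assumption. To our knowledge, (1) is the best published almost sure rate for this estimator. It does not give the exact rate, does not cover mixed noise, and does not control the error over a growing set of pixels.

Other theoretical works on NL-means bound the mean squared risk for smooth or piecewise smooth images, see (Arias-Castro et al., 2012; Maleki et al., 2012; Jin et al., 2012). Patches with few look-alikes are known to be poorly restored; this is the rare patch effect (Duval et al., 2011). Our results show that noise alone creates such patches, and measure their cost. For the related softmax attention averages, upper bounds with exponents below $1/2$ are obtained for independent sub-Gaussian samples in (Bohbot et al., 2025), and sharp rates for Gaussian self-attention are studied in (Yang, 2026).

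We first (cf. Section 2) present two convergence theorems for general noise, one for a single pixel and one for all similar pixels. We then (cf. Section 3) give sharper results for Gaussian and mixed noise. They show in particular that (1) holds uniformly over the $n$ pixels if and only if $\epsilon$ exceeds an explicit positive threshold. The proofs are in Section 4. As in (1), the set of similar patches is assumed known and the filter parameters are fixed.

## 2 CONVERGENCE THEOREMS FOR NON-LOCAL MEANS

Let $d\ge3$ be odd, let $\mathcal N_i$ be the $d\times d$ window centered at $i$, and put $\mathcal N^0=\mathcal N_0\setminus\{0\}$. We use the notion of similarity of (Hu et al., 2012).

**Definition 2.1.** The patches $v(\mathcal N_i)$ and $v(\mathcal N_j)$ are *similar* when they are equal in law.

Let $J=\{j_1,j_2,\dots\}$ be any deterministic sequence of distinct pixels with similar patches, and let $J_n=\{j_1,\dots,j_n\}$. The windows may overlap in any way. For $j\in J$ put
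$$Y_j=(v(j+k))_{k\in\mathcal N^0},\qquad \mu=\mathbb Ev(j),\qquad \zeta_j=v(j)-\mu,\qquad s^2=\mathbb E\zeta_j^2,$$
and let $Y$ have the law of $Y_j$. For centered additive noise, $\mu=u(j)$. Given $\sigma_r>0$ and weights $a_k>0$ with sum 1, the estimator is
$$v_n^0(i)=\frac{\sum_{j\in J_n}K(Y_i,Y_j)v(j)}{\sum_{j\in J_n}K(Y_i,Y_j)},\qquad K(x,y)=\exp\Big(-\sum_{k\in\mathcal N^0}\frac{a_k(x_k-y_k)^2}{2\sigma_r^2}\Big).\tag{2}$$
We denote its error by $D_n(i)=v_n^0(i)-\mu$, and set
$$M_1(x)=\mathbb EK(x,Y),\qquad M_2(x)=\mathbb EK(x,Y)^2,\qquad R(x)=\frac{\sqrt{M_2(x)}}{M_1(x)}\ge1.\tag{3}$$
In the language of importance sampling, $n/R(x)^2$ is the effective sample size when the reference patch is $x$. Finally let
$$V_n(x)=\frac1{nM_1(x)^2}\operatorname{Var}\sum_{j\in J_n}K(x,Y_j)\zeta_j .$$
For disjoint windows, $V_n=s^2R^2$.

The first theorem gives the exact rate at one pixel.

**Theorem 2.1.** *Assume $0<s^2<\infty$. There is $c_d>0$, depending only on $d$, such that for all $n$ and $x$,*
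$$c_d\,s^2R(x)^2\le V_n(x)\le d^2s^2R(x)^2.\tag{4}$$
*For each $i\in J$ and each choice of sign,*
$$\limsup_{n\to\infty}\frac{\pm\sqrt n\,D_n(i)}{\sqrt{2V_n(Y_i)\log\log n}}=1\quad\text{almost surely.}\tag{5}$$
*Moreover $\sqrt{n/V_n(Y_i)}\,D_n(i)$ converges in distribution to $N(0,1)$, also conditionally on $Y_i$.*

Thus the factor $n^\epsilon$ in (1) can be replaced by $\sqrt{\log\log n}$ in a big-$O$ bound, and by nothing of smaller order. If the sequence of patches is stationary, then $V_n(x)$ converges, and we recover the mixed Gaussian limit of (Hu et al., 2012). The lower bound in (4) uses the product form of $K$; for general locally dependent sums the variance can degenerate (Janson, 2015).

The next theorem concerns all the pixels of $J_n$ at once. Put
$$\|D_n\|_q=\Big(\frac1n\sum_{i\in J_n}|D_n(i)|^q\Big)^{1/q},\qquad \|D_n\|_\infty=\max_{i\in J_n}|D_n(i)|.$$

**Theorem 2.2.** *Assume that $s>0$ and that $v(\mathcal N_j)$, $j\in J$, has finite moments of all orders. Let*
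$$\beta=\inf\{b>0:\ \mathbb ER(Y)^{1/b}<\infty\}.\tag{6}$$
*Then $0\le\beta\le1/2$, and for every $q\in[1,\infty]$,*
$$\limsup_{n\to\infty}\frac{\log\|D_n\|_q}{\log n}=-\frac12+\Big(\beta-\frac1q\Big)_+\quad\text{almost surely.}\tag{7}$$

Taking $q=2$, we see that for every such noise the rate in (1) holds for the root mean squared error over $J_n$. For the largest error, it holds with all $\epsilon>0$ if and only if $\beta=0$.

Both extreme values of $\beta$ occur. For bounded noise $R(Y)$ is bounded, so $\beta=0$. For additive Laplace noise, $M_1$ and $M_2$ are both comparable to the density of $Y$. Hence $\mathbb ER(Y)^2=\infty$ and $\beta=1/2$: the largest error has no polynomial rate of decay.

## 3 GAUSSIAN AND MIXED NOISE

In the mixed noise model, $\mathbb Ev(k)=(1-p)u(k)+p\bar g$, where $\bar g$ is the mean impulse. So two patches are similar exactly when the original patches coincide. The estimator $(v_n^0(i)-p\bar g)/(1-p)$ of $u(i)$ has error $D_n(i)/(1-p)$, and for $p=0$ it is $v_n^0(i)$ itself.

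We assume that $a_k=a_{-k}$, as is true of the usual weights. Put $\lambda_k=a_k\sigma^2/\sigma_r^2$ and $\lambda=\max_k\lambda_k$. Let $\nu$ be the number of $k$ with $\lambda_k=\lambda$; by symmetry, $\nu\ge2$. By independence $R(x)=\prod_kR_k(x_k)$, where $R_k$ is defined as in (3) from the $k$-th coordinate $Y(k)$ alone. Set
$$\rho(t)=\frac{(1+t)^{1/2}}{(1-p)^{1/2}(1+2t)^{1/4}},\qquad \psi(w)=\frac{(\log w)^{\nu/2-1}}{w}.$$

**Theorem 3.1.** *In the mixed noise model, with $0\le p<1$ and $a_k=a_{-k}$, the exponent (6) is*
$$\beta=\frac{\lambda^2}{(1+\lambda)(1+2\lambda)}\in\Big(0,\frac12\Big),\tag{8}$$
*and the following hold.*

*(a) For $1\le q<1/\beta$, in particular for $q=2$, almost surely*
$$0<\limsup_{n\to\infty}\sqrt{n/\log\log n}\ \|D_n\|_q<\infty.$$

*(b) For every nondecreasing sequence $c_n\ge2$, almost surely*
$$\limsup_{n\to\infty}\frac{\sqrt n\,\|D_n\|_\infty}{c_n^\beta}=\begin{cases}0&\text{if }\sum_n\psi(c_n)<\infty,\\ \infty&\text{if }\sum_n\psi(c_n)=\infty.\end{cases}$$

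*(c) Let $w_n=C_0\,n(\log n)^{\nu/2-1}$, where*
$$C_0=\frac{(1-p)^\nu\rho(\lambda)^{\nu/\beta}}{\Gamma(\nu/2)}\prod_{k:\,\lambda_k<\lambda}\mathbb ER_k(Y(k))^{1/\beta}\in(0,\infty).$$
*Then for every $y>0$, with $Z\sim N(0,1)$,*
$$\lim_{n\to\infty}\mathbb P\Big(\frac{\sqrt n\,\|D_n\|_\infty}{s\,w_n^\beta}\le y\Big)=\exp\big(-y^{-1/\beta}\,\mathbb E|Z|^{1/\beta}\big).\tag{9}$$

By (b), the rate (1) holds uniformly over $i\in J_n$ if and only if $\epsilon>\beta$. More precisely,
$$\|D_n\|_\infty=o\big(n^{-1/2+\beta}(\log n)^\gamma\big)\ \text{ almost surely}\quad\Longleftrightarrow\quad\gamma>\beta\nu/2.$$
For example, $d=3$, equal weights, $\sigma=20$ and $\sigma_r=12$ give $\beta\approx0.053$ and $\nu=8$.

Notice that $\beta$ does not depend on $p$. Notice also that the normalization in (5) involves the overlaps of the windows, whereas (9) is the same for every arrangement of the similar patches.

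## 4 PROOFS OF THE THEOREMS

Constants $c,C>0$ may change from line to line. They never depend on $n$, on $x$, or on the positions of the pixels.

Two pixels are *neighbors* if their windows meet. Each pixel has fewer than $4d^2$ neighbors, itself included. The *color* of a pixel is its residue modulo $d$. There are $d^2$ colors, and the patches centered at the pixels of $J$ of one color are i.i.d. Subsets of $J$ inherit its order. For finite $A\subset J$ put
$$S_A(x)=\sum_{j\in A}K(x,Y_j)\zeta_j,\qquad T_A(x)=\sum_{j\in A}K(x,Y_j),$$
and write $S_n,T_n$ when $A=J_n$. Then $D_n(i)=S_n(Y_i)/T_n(Y_i)$.

Let $A(n,i)$ be $J_n$ without the neighbors of $i$. The random functions $S_{A(n,i)}$ and $T_{A(n,i)}$, $n\ge1$, are independent of $Y_i$. Freezing $Y_i$ in this way, and splitting sums into independent subsequences, are devices taken from (Hu et al., 2016).

We use the following case of Theorem 2.6 of (Chen and Shao, 2004). If each $X_j$, $j\in A$, is a centered function of $v(\mathcal N_j)$, and $B^2=\operatorname{Var}\sum_AX_j>0$, then
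$$\sup_t\Big|\mathbb P\Big(\sum_AX_j\le tB\Big)-\Phi(t)\Big|\le75(10d)^4B^{-3}\sum_A\mathbb E|X_j|^3,\tag{10}$$
where $\Phi$ is the standard normal distribution function.

### 4.1 Proof of Theorem 2.1

We need two lemmas. The first shows that overlaps cannot cancel the variance, uniformly in the noise law and in the reference patch.

**Lemma 4.1.** *For all $x$ and all finite $A\subset J$,*
$$c_d|A|s^2M_2(x)\le\operatorname{Var}S_A(x)\le d^2|A|s^2M_2(x).$$

*Proof.* The upper bound follows from the Cauchy–Schwarz inequality over the colors. For the lower bound we use the Hoeffding decomposition. Let $m=d^2-1$ and write
$$\frac{K(x,Y_j)}{\sqrt{M_2(x)}}=\prod_{k\in\mathcal N^0}(\alpha_k+h_{j,k}),$$
where $\alpha_k\ge0$, $h_{j,k}$ is a centered function of $v(j+k)$ with $L^2$ norm $\gamma_k$, and $\alpha_k^2+\gamma_k^2=1$. By similarity, $\alpha_k$ and $\gamma_k$ do not depend on $j$. Then $S_A(x)/\sqrt{M_2(x)}$ is the sum of the terms
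$$X_{j,U}=\zeta_j\prod_{k\in U}h_{j,k}\prod_{k\in\mathcal N^0\setminus U}\alpha_k,\qquad j\in A,\ U\subset\mathcal N^0.$$
Call $j+(U\cup\{0\})$ the support of $X_{j,U}$. Terms with different supports are orthogonal.

Put $\tau_0=1/2$ and $\tau_{l+1}=\tau_l^m/(2m)$. One of the $m+1$ intervals $[\tau_{l+1},\tau_l)$, $0\le l\le m$, contains no $\gamma_k$. Fix this $l$ and let $U=\{k:\gamma_k\ge\tau_l\}$. For $k\notin U$ we have $\gamma_k<\tau_{l+1}$, so $\alpha_k\ge1/2\ge\tau_l$. Hence $\|X_{j,U}\|_{L^2}\ge s\tau_l^m$.

Suppose that another term $X_{j',U'}$ has the same support as $X_{j,U}$. Then $j'\in j+U$, and $j'$ determines $U'$, so there are at most $m$ such terms. Also $|U'|=|U|$, and $U'\ne U$ because no nonempty finite set is invariant under a nonzero translation. So $U'$ contains some $k\notin U$, which gives $\|X_{j',U'}\|_{L^2}\le s\tau_{l+1}$.

The sum of all the terms with this support therefore has norm at least $s(\tau_l^m-m\tau_{l+1})=s\tau_l^m/2$. These supports are distinct for distinct $j\in A$. The lemma follows with $c_d=\tau_m^{2m}/4$. ∎

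The second lemma adapts the classical proof of the law of the iterated logarithm to an arbitrary ordering of the pixels.

**Lemma 4.2.** *Let $g(v(\mathcal N_j))$ be centered and square integrable, and put $G_A=\sum_{j\in A}g(v(\mathcal N_j))$ and $G_n=G_{J_n}$. Suppose that $B_n^2:=\operatorname{Var}G_n\ge cn$ for all $n$. Then $G_n/B_n\to N(0,1)$ in distribution, and $\limsup\pm G_n/(B_n\sqrt{2\log\log n})=1$ almost surely.*

*Proof.* Splitting by colors, and using the Hartman–Wintner theorem for the second bound, we have
$$\|G_A\|_{L^2}\le d\sqrt{|A|}\,\|g\|_{L^2},\qquad \limsup\frac{|G_n|}{\sqrt{2n\log\log n}}\le d\,\|g\|_{L^2}\quad\text{a.s.}\tag{11}$$
Now $g$ is a bounded centered function plus a centered function of arbitrarily small $L^2$ norm. By (11) and $B_n^2\ge cn$, it suffices to treat bounded $g$. In that case (10) gives the central limit theorem, with error $O(n^{-1/2})$.

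If $A_k\subset J$ are deterministic finite sets, Hoeffding's maximal inequality in each color and the Borel–Cantelli lemma show that almost surely, for large $k$,
$$|G_{A'}|\le C\sqrt{|A_k|\log k}\quad\text{for every initial segment }A'\text{ of }A_k.\tag{12}$$
Let $n_k=\lfloor\theta^k\rfloor$ with $\theta>1$, so that $\log\log n_k\sim\log k$. Let $0<\delta<1$.

*Upper bound.* By (10),
$$\mathbb P\big(G_{n_k}>(1+\delta)B_{n_k}\sqrt{2\log k}\big)\le k^{-(1+\delta)^2}+Cn_k^{-1/2},$$
which is summable. For large $k$ and $n_k\le n\le n_{k+1}$, (11) and (12) give $|B_n-B_{n_k}|\le C\sqrt{(\theta-1)n_k}$ and $|G_n-G_{n_k}|\le C\sqrt{(\theta-1)n_k\log k}$. Let $\delta\to0$ and $\theta\to1$.

*Lower bound.* Take for $\theta$ a large integer. Let $A_k$ consist of the pixels of $J_{n_k}$ with no neighbor in $J_{n_{k-1}}$. The $G_{A_k}$ are independent, and $|J_{n_k}\setminus A_k|\le4d^2n_k/\theta$. By (11) and (12), for large $k$,
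$$\big|B_{n_k}-\|G_{A_k}\|_{L^2}\big|\le C\sqrt{n_k/\theta},\qquad|G_{n_k}-G_{A_k}|\le C\sqrt{(n_k/\theta)\log k}.$$
By (10), the probabilities of the events $G_{A_k}>(1-\delta)\|G_{A_k}\|_{L^2}\sqrt{2\log k}$ have infinite sum, so almost surely infinitely many of them occur. Let $\delta\to0$ and $\theta\to\infty$. For the other sign, replace $g$ by $-g$. ∎

*Proof of Theorem 2.1.* Lemma 4.1 gives (4), and shows that Lemma 4.2 applies to $S_n(x)$ for each fixed $x$. The strong law in each color gives $T_n(x)/n\to M_1(x)$ almost surely. These limits are unchanged when the finitely many neighbors of $i$ are removed from the sums. The remaining sums are independent of $Y_i$, so by Fubini's theorem we may take $x=Y_i$. Restoring the removed terms again changes no limit, and dividing $S_n(Y_i)$ by $T_n(Y_i)$ finishes the proof. ∎

### 4.2 Proof of Theorem 2.2

We first collect estimates which hold under the assumptions of Theorem 2.2. Put
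$$Z_{n,i}=\frac{S_{A(n,i)}(Y_i)}{s\sqrt{nM_2(Y_i)}}.$$
Let $|A|\le n$ and $h\ge2$. Since $K^h\le K^2$, the inequalities of Doob and Rosenthal in each color give
$$\mathbb E\max_{A'}|S_{A'}(x)|^h\le C_h(1+nM_2(x))^{h/2},\tag{13}$$
where $A'$ runs over the initial segments of $A$. Bernstein's inequality in each color gives, for $0<t\le1$,
$$\mathbb P\big(\big|T_A(x)-|A|M_1(x)\big|>tnM_1(x)\big)\le Ce^{-ct^2nM_1(x)}.$$
Fix $\kappa>0$. We apply this conditionally on $Y_i$, with $A=A(n,i)$ and $t=n^{-\kappa/4}$, and sum over $i\in J_n$ and $n$. It follows that almost surely
$$T_n(Y_i)\sim nM_1(Y_i)\quad\text{uniformly over }i\in J_n\text{ with }nM_1(Y_i)\ge n^\kappa.\tag{14}$$
The neighbors of $i$ contribute at most $4d^2\max_{j\in J_n}|\zeta_j|$ to $S_n(Y_i)$. This is almost surely $o(n^\delta)$ for every $\delta>0$. Since $M_2\le M_1$, almost surely
$$\sqrt n\,D_n(i)=sR(Y_i)\,(1+o(1))\,(Z_{n,i}+o(1))\tag{15}$$
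uniformly over $i\in J_n$ with $nM_2(Y_i)\ge n^\kappa$. Next, (10) and Lemma 4.1 give, for $n\ge8d^2$ and $t>0$,
$$\mathbb P(|Z_{n,i}|\le t\mid Y_i)\le Ct+C(nM_2(Y_i))^{-1/2}.\tag{16}$$
Finally, if $\mathbb EM_2(Y)^{-h}<\infty$ for some $h>0$, then $\mathbb P(M_2(Y)<n^{-1/h})$ is summable and is $o(1/n)$. Hence almost surely
$$\min_{i\in J_n}M_2(Y_i)\ge n^{-1/h}\quad\text{for large }n.\tag{17}$$

The following lemma turns rare patches into large errors.

**Lemma 4.3.** *Let $n'=n'(n)\ge n$ be integers and let $b_n>0$. Let $H_n$ be Borel sets on which $R\ge b_n$ and $n'M_2\ge(n')^\kappa$. If $\sum_n\mathbb P(Y\in H_n)=\infty$, then for $0<t<1/C$, with $C$ as in (16),*
$$\mathbb P\Big(\limsup_{n\to\infty}\sqrt{n'}\,\|D_{n'}\|_\infty/b_n\ge st\Big)\ge(1-Ct)^2.$$

*Proof.* Keep only those $n$ for which $j_n$ has a given color, chosen so that the series still diverges. The events $F_n=\{Y_{j_n}\in H_n\}$ are then independent. Put $E_n=F_n\cap\{|Z_{n',j_n}|>t\}$. By (16), $\mathbb P(E_n)\ge(1-Ct-o(1))\mathbb P(F_n)$, while $\mathbb P(E_n\cap E_k)\le\mathbb P(F_n)\mathbb P(F_k)$ for $n\ne k$. As $\sum\mathbb P(E_n)=\infty$, the inequality of (Kochen and Stone, 1964) gives
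$$\mathbb P(E_n\text{ infinitely often})\ge\limsup_{l\to\infty}\frac{(\sum_{n\le l}\mathbb P(E_n))^2}{\sum_{n,k\le l}\mathbb P(E_n\cap E_k)}\ge(1-Ct)^2.$$
Now apply (15) at time $n'$. ∎

*Proof of Theorem 2.2.* Partition $\mathbb R^{\mathcal N^0}$ into unit cubes $Q$. For $x\in Q$ we have $M_2(x)\ge c\,\mathbb P(Y\in Q)$. As $Y$ has all moments, for $0<h<1$,
$$\mathbb EM_2(Y)^{-h}\le C\sum_Q\mathbb P(Y\in Q)^{1-h}<\infty.$$
Since $R^2\le1/M_2$, this proves $\beta\le1/2$. Fix $\delta>0$. By (17), almost surely $nM_2(Y_i)\ge n^{-\delta}$ for large $n$ and all $i\in J_n$.

*Upper bound.* Use (13) with $h>2/\delta$, Markov's inequality and the Borel–Cantelli lemma. Almost surely, for large $n$ and all $i\in J_n$,
$$|S_n(Y_i)|\le2n^\delta(1+nM_2(Y_i))^{1/2}\le Cn^{2\delta}\sqrt{nM_2(Y_i)}.$$
Also $T_n(Y_i)\ge\frac12n^{1-\delta}M_1(Y_i)$. Indeed, this follows from (14) if $nM_1(Y_i)\ge n^\delta$, and from $T_n(Y_i)\ge K(Y_i,Y_i)=1$ otherwise. Therefore
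$$|D_n(i)|\le Cn^{-1/2+3\delta}R(Y_i).$$
For $b>\beta$, the strong law in each color gives $\sum_{i\in J_n}R(Y_i)^{1/b}=O(n)$. So the normalized $\ell^q$ norm of $(R(Y_i))_{i\in J_n}$ is $O(1)$ if $q\le1/b$, and $O(n^{b-1/q})$ if $q>1/b$. Let $b\to\beta$ and $\delta\to0$.

*Lower bound from typical pixels.* Given $t>0$, choose $h>0$ with $\mathbb P(M_2(Y)<h)\le t$. Call $i\in J_n$ good if $M_2(Y_i)\ge h$ and $|Z_{n,i}|>t$. By (16), the expected proportion of pixels that are not good is at most $Ct+o(1)$. By Markov's inequality and Fatou's lemma, with probability at least $1-2Ct$, at least half of the pixels are good for infinitely many $n$. On this event, (15) and $R\ge1$ give $\limsup\sqrt n\,\|D_n\|_q\ge st/2$. Letting $t\to0$, the left side of (7) is almost surely at least $-1/2$.

*Lower bound from rare pixels.* Suppose $0<b<\beta$. Then $\sum_n\mathbb P(R(Y)>n^b)=\infty$, while $\sum_n\mathbb P(M_2(Y)<n^{-1-\delta})<\infty$. So Lemma 4.3 applies with
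$$H_n=\{R>n^b,\ M_2\ge n^{-1-\delta}\},\qquad b_n=n^b,\qquad n'=\lceil n^{1+2\delta}\rceil,\qquad\kappa=\frac{\delta}{2+2\delta}.$$
Letting $t\to0$, we get $\limsup\log\|D_n\|_\infty/\log n\ge-1/2+b/(1+2\delta)$ almost surely. It remains to use $\|D_n\|_q\ge n^{-1/q}\|D_n\|_\infty$, and to let $b\to\beta$ and $\delta\to0$. ∎

### 4.3 Proof of Theorem 3.1

Put $\xi(z)=(v(z)-u(z))/\sigma$ and $G(z)=\eta(z)/\sigma$. Either $\xi(z)=G(z)$, or $z$ carries an impulse and $|\xi(z)|\le L_0:=255/\sigma$. Since $u(j+k)$ does not depend on $j\in J$ for $k\in\mathcal N^0$, we may from now on take
$$Y_j=(\xi(j+k))_{k\in\mathcal N^0},\qquad K(x,y)=e^{-\frac12\sum_k\lambda_k(x_k-y_k)^2}.$$
This changes neither the weights nor the random variables $M_2(Y_j)$ and $R_k(Y_j(k))$. For $h=1,2$, a Gaussian integral gives
$$\mathbb Ee^{-h\lambda_k(t-Y(k))^2/2}=\frac{1-p}{\sqrt{1+h\lambda_k}}\exp\Big(-\frac{h\lambda_kt^2}{2(1+h\lambda_k)}\Big)\big(1+O(e^{-ct^2})\big).\tag{18}$$
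The error term comes from the impulses, whose contribution lies between $0$ and $\exp(-h\lambda_k(|t|-L_0)_+^2/2)$. Put
$$\beta_k=\frac{\lambda_k^2}{(1+\lambda_k)(1+2\lambda_k)},\qquad\theta_k=\frac{2\lambda_k}{1+2\lambda_k}<1.$$
By (18), with $\asymp$ denoting equality up to constant factors,
$$R_k(t)\asymp e^{\beta_kt^2/2},\qquad\lim_{|t|\to\infty}R_k(t)e^{-\beta_kt^2/2}=\rho(\lambda_k),\qquad M_2(x)\asymp e^{-\frac12\sum_k\theta_kx_k^2}.\tag{19}$$
In particular $\mathbb EM_2(Y)^{-h}<\infty$ for some $h>1$. Fix $\kappa=1-1/h$. By (17), the expansion (15) now holds uniformly over *all* $i\in J_n$.

Let $\beta$ denote the number (8). Since $\beta_k$ is strictly increasing in $\lambda_k$, we have $\beta=\max_k\beta_k$, attained exactly $\nu$ times. Put $W=R^{1/\beta}$.

The next lemma describes the rare patches: how often they occur, that they do not cluster, and that they do not resemble one another. Its first part also shows that (8) agrees with (6).

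**Lemma 4.4.** *As $w\to\infty$:*

*(i) $\mathbb P(W(Y)>w)\sim C_0\psi(w)$;*

*(ii) $\mathbb P(W(Y_j)>w,\ W(Y_{j'})>w)=o(\psi(w))$, uniformly over distinct $j,j'\in J$;*

*(iii) $\sup_y\mathbb P(W(Y)>w,\ |Y-y|\le L)=o(\psi(w))$ for each $L>0$.*

*Proof.* For a chi-square variable with $l\ge1$ degrees of freedom,
$$\mathbb P(e^{\chi_l^2/2}>w)\sim w^{-1}(\log w)^{l/2-1}/\Gamma(l/2).$$
We also use Breiman's lemma (Breiman, 1965; Cline and Samorodnitsky, 1994). It states that if $X\ge0$ has a regularly varying tail of index $-1$, and $U>0$ is independent of $X$ with $\mathbb EU^{1+\delta}<\infty$ for some $\delta>0$, then $\mathbb P(UX>w)\sim\mathbb EU\cdot\mathbb P(X>w)$.

(i) Let $Y'$ consist of the $\nu$ coordinates with $\lambda_k=\lambda$. Write $W(Y)=UX$, where $X$ is the product of the factors depending on $Y'$. By (19), $\mathbb EU^{1+\delta}<\infty$ for small $\delta$.

Fix $L'>L_0$. If a given coordinate of $Y'$ has modulus at most $L'$, then $X\le C_{L'}e^{\chi^2_{\nu-1}/2}$, where the chi-square variable is formed from the other Gaussian coordinates. This case contributes $o(\psi(w))$ to the tails of both $X$ and $UX$.

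On the set where all coordinates exceed $L'$ in modulus, the law of $Y'$ is $(1-p)^\nu$ times the standard Gaussian law. On this set $Xe^{-|Y'|^2/2}$ is uniformly close to $\rho(\lambda)^{\nu/\beta}$ when $L'$ is large. Hence
$$\mathbb P(X>w)\sim(1-p)^\nu\rho(\lambda)^{\nu/\beta}\psi(w)/\Gamma(\nu/2),$$
and Breiman's lemma gives (i).

(ii) Put $\beta_k=0$ for $k\notin\mathcal N^0$. By (19),
$$\sqrt{W(Y_j)W(Y_{j'})}\le C\exp\Big(\frac12\sum_z\frac{\beta_{z-j}+\beta_{z-j'}}{2\beta}\,G(z)^2\Big).$$
The set $\{k:\beta_k=\beta\}$ differs from its nonzero translates. So at most $\nu-1$ of the coefficients $(\beta_{z-j}+\beta_{z-j'})/(2\beta)$ equal 1. The other nonzero ones, fewer than $2d^2$ in number, are at most a constant smaller than 1. By Breiman's lemma the tail of the right side is $O(\psi(w)/\sqrt{\log w})$.

(iii) As in (i), up to an error $o(\psi(w))$ we may assume that $Y'$ equals the corresponding Gaussian vector $G'$ and that $|G'|>L'$. Then $W(Y)\le CUe^{|G'|^2/2}$, and this bound has tail $O(\psi(w))$. The direction of $G'$ is uniform and independent of $(U,|G'|)$. Since $\nu\ge2$, the fraction of a sphere of radius at least $L'$ that lies in a ball of radius $L$ tends to 0 as $L'\to\infty$, uniformly in the ball. ∎

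The last lemma shows that distant reference patches produce almost uncorrelated errors. Put
$$f_{x,j}=\frac{K(x,Y_j)\zeta_j}{s\sqrt{M_2(x)}},$$
so that $\mathbb Ef_{x,j}^2=1$. Define $\hat x$ on $\mathbb Z^2$ by $\hat x(k)=\theta_kx_k$ on $\mathcal N^0$ and $\hat x=0$ elsewhere.

**Lemma 4.5.** *For all $x,y$, all $j,j'\in J$ and all $z\in\mathbb Z^2$,*
$$|\hat x(z-j)-\hat y(z-j')|\cdot\mathbb E|f_{x,j}f_{y,j'}|\le C.$$

*Proof.* We claim that $\mathbb E[f_{x,j}^2(\xi(z)-\hat x(z-j))^2]\le C$. If $z-j\notin\mathcal N^0$, the left side equals $\mathbb E[\zeta_j^2\xi(z)^2]/s^2$, which is bounded. If $z=j+k$ with $k\in\mathcal N^0$, consider the law of $\xi(z)$ under the probability $f_{x,j}^2\,d\mathbb P$. It is a mixture of $N(\theta_kx_k,(1+2\lambda_k)^{-1})$ and a law on $[-L_0,L_0]$, and by (18) the latter has weight $O(e^{-cx_k^2})$. This proves the claim.

Now multiply the inequality
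$$|\hat x(z-j)-\hat y(z-j')|\le|\xi(z)-\hat x(z-j)|+|\xi(z)-\hat y(z-j')|$$
by $|f_{x,j}f_{y,j'}|$, take expectations, and apply the Cauchy–Schwarz inequality. ∎

We turn to the three parts of the theorem. Let $Z^*_{l,i}=\max_{2^{l-1}<n\le2^l}|Z_{n,i}|$ if $2^lM_2(Y_i)\ge2^{\kappa l}$, and $Z_{l,i}^*=0$ otherwise. By (15) and (17), almost surely, for large $l$,
$$\sqrt n\,|D_n(i)|\le2sR(Y_i)(1+Z^*_{l,i})\qquad(2^{l-1}<n\le2^l,\ i\in J_n).\tag{20}$$

*Proof of (a).* For $|\tau|\le1$,
$$\mathbb Ee^{\tau K(x,Y_j)\zeta_j}\le1+\tau^2M_2(x)\,\mathbb E[\zeta_j^2e^{|\zeta_j|}]\le e^{C\tau^2M_2(x)}.$$
Put $t=\sqrt{\log l}$. Conditionally on $Y_i$, apply Doob's inequality in each color with $\tau=\pm d^2t/(s\sqrt{2^{l-1}M_2(Y_i)})$. For large $l$ we have $|\tau|\le1$ whenever $2^lM_2(Y_i)\ge2^{\kappa l}$. We obtain $\mathbb Ee^{tZ^*_{l,i}}\le Ce^{Ct^2}$. With $C'=C+2$, Markov's inequality and the Borel–Cantelli lemma show that almost surely, for large $l$,
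$$2^{-l}\sum_{i\in J_{2^l}}e^{t(Z^*_{l,i}-C't)}\le1.$$
Since $y_+^h\le C_he^{ty}$ for $t\ge1$, the normalized $\ell^h$ norm of $(Z_{l,i}^*)_{i\in J_{2^l}}$ is $O(\sqrt{\log l})$ for every finite $h\ge1$. Choose $\beta<b<1/q$. The normalized $\ell^{1/b}$ norm of $(R(Y_i))$ is almost surely bounded. Hölder's inequality and (20) give the upper bound.

For the lower bound, write the positive definite kernel as $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is a continuous map into the unit sphere of a separable Hilbert space. Sums of i.i.d. centered square integrable vectors $X_k$ in such a space satisfy
$$\limsup\|X_1+\dots+X_n\|/\sqrt{2n\log\log n}\le(\mathbb E\|X_1\|^2)^{1/2}$$
almost surely (Ledoux and Talagrand, 1991, Chapter 8). Apply this to $\varphi(Y_j)\zeta_j$ in each color. Almost surely, for large $n$ and all $x$,
$$|S_n(x)-S_n(0)|\le C\|\varphi(x)-\varphi(0)\|\sqrt{n\log\log n}.$$
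By Lemmas 4.1 and 4.2 applied to $S_n(0)$, there is therefore a deterministic ball $B$ around 0 such that almost surely $\inf_BS_n\ge c\sqrt{n\log\log n}$ infinitely often. The proportion of $i\in J_n$ with $Y_i\in B$ tends to $\mathbb P(Y\in B)>0$, and $T_n\le n$. The lower bound follows. ∎

*Proof of (b).* By Lemma 4.4(i), $\mathbb P(W(Y)>Lw)\asymp\psi(w)$ on $[2,\infty)$ for each fixed $L>0$. Since $\nu\ge2$, for $w\ge2$,
$$\mathbb E\min\big(1,W(Y)^2/w^2\big)=w^{-2}\int_0^w2t\,\mathbb P(W(Y)>t)\,dt\le C\psi(w).\tag{21}$$

Suppose that $\sum\psi(c_n)<\infty$, and let $\delta>0$. By (13), $\mathbb E[(1+Z^*_{l,i})^{2/\beta}\mid Y_i]\le C$. With $w=c_{2^{l-1}}$, the conditional Markov inequality and (21) give
$$\mathbb P\Big(\max_{i\in J_{2^l}}R(Y_i)(1+Z_{l,i}^*)>\delta w^\beta\Big)\le C_\delta\,2^l\,\mathbb P(W(Y)>c_{2^{l-1}}).$$
The right side is summable by Cauchy's condensation test. By (20) and the Borel–Cantelli lemma, the upper limit is 0.

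Suppose that $\sum\psi(c_n)=\infty$. Lemma 4.3 applies with $n'=n$, $H_n=\{W>Lc_n,\ nM_2\ge n^\kappa\}$ and $b_n=(Lc_n)^\beta$. So the upper limit is at least $stL^\beta$ with probability at least $(1-Ct)^2$. Let $L\to\infty$ and then $t\to0$. ∎

*Proof of (c).* Put $\omega_i=W(Y_i)/w_n$. By Lemma 4.4(i), $n\mathbb P(\omega_i>t)\to1/t$ for each $t>0$, so $\max_{i\in J_n}\omega_i$ is tight. By (15), it suffices to find the limit law of $\max_{i\in J_n}\omega_i^\beta|Z_{n,i}|$.

*Step 1: reduction to a count.* Fix $t,y>0$ and put
$$H_n=\{W>tw_n,\ nM_2\ge n^\kappa\},\qquad N_n=\#\{i\in J_n:\ Y_i\in H_n,\ \omega_i^\beta|Z_{n,i}|>y\}.$$
Since $n\mathbb P(nM_2(Y)<n^\kappa)\to0$, we have $n\mathbb P(Y\in H_n)\to1/t$. By (13) with $h=2/\beta$, and (21),
$$0\le\mathbb P(N_n=0)-\mathbb P\big(\max_i\omega_i^\beta|Z_{n,i}|\le y\big)\le C_y\,n\,\mathbb E[\omega_i^2;\ \omega_i\le t]+o(1)\le C_yt+o(1),$$
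with $C_y$ independent of $t$. We shall show that for every $l\ge1$, the $l$-th factorial moment of $N_n$ tends to $\Lambda_t^l$, where
$$\Lambda_t=\int_t^\infty\mathbb P(\omega^\beta|Z|>y)\,\frac{d\omega}{\omega^2}.$$
Then $N_n$ converges to a Poisson law, and $\mathbb P(N_n=0)\to e^{-\Lambda_t}$. Since $\Lambda_t\to y^{-1/\beta}\mathbb E|Z|^{1/\beta}$ as $t\to0$, this will prove (9).

*Step 2: tuples containing neighbors.* The factorial moment is the sum, over ordered $l$-tuples of distinct pixels of $J_n$, of the probability that all are counted in $N_n$. Split a tuple into connected components for the neighbor relation. Patches in different components are independent, and each component can be placed in $O(n)$ ways. The probability that all the patches of a component lie in $H_n$ is $O(1/n)$ for a single pixel, and $o(1/n)$ otherwise, by Lemma 4.4(ii). So the tuples containing two neighbors contribute $o(1)$.

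*Step 3: the other tuples.* There are $(1+o(1))n^l$ tuples $(i_1,\dots,i_l)$ with disjoint windows. All the estimates below are uniform over them. Condition on the event that $Y_{i_a}\in H_n$ for all $a$, which has probability $(1+o(1))(tn)^{-l}$. The vectors $x_a=Y_{i_a}$ remain independent, and each $\omega_{i_a}$ converges in law to the density $t\omega^{-2}$ on $(t,\infty)$. By (19), $|x|\asymp\sqrt{\log n}$ on $H_n$.

Let $A$ be $J_n$ without the neighbors of $i_1,\dots,i_l$, and put
$$Z'_a=n^{-1/2}\sum_{j\in A}f_{x_a,j}.$$
The difference $|Z_{n,i_a}-Z_a'|$ is at most $s^{-1}n^{-\kappa/2}$ times a sum of at most $4ld^2$ terms $|\zeta_j|$. Each of these is either independent of the conditioning, or determined by a coordinate of some $x_b$ and thus $O(\sqrt{\log n})$. So the difference tends to 0 in probability.

The patches centered in $A$ are independent of $(x_1,\dots,x_l)$. Given these vectors,
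$$\operatorname{Cov}(Z_a',Z_b')=\frac1n\sum_{j,j'\in A\text{ neighbors}}\mathbb Ef_{x_a,j}f_{x_b,j'},$$
where the expectations are taken with the $x_a$ fixed. The terms with $a=b$ and $j=j'$ contribute $|A|/n\to1$. By Lemma 4.5, every other expectation is at most $C/\|\hat x_a-\hat x_b(\cdot-h)\|_\infty$ in modulus, where $h=j'-j$ takes finitely many values. These denominators tend to infinity in probability:

- If $a=b$ and $h\ne0$, then $d$ steps of length $h$ lead from any point of $\mathcal N^0$ to a point outside $\mathcal N^0$. So the denominator is at least $\|\hat x_a\|_\infty/d$, which tends to infinity.
- If $a\ne b$, a denominator at most $L$ forces $x_a$ into a ball of radius $CL$ determined by $x_b$ and $h$. By Lemma 4.4(iii), this has conditional probability $o(1)$.

Hence the covariance matrix of $(Z'_a)$ tends to the identity in probability. Moreover
$$n^{-3/2}\sum_{j\in A}\mathbb E|f_{x_a,j}|^3\le C(nM_2(x_a))^{-1/2}\le Cn^{-\kappa/2}.$$
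Apply (10) to linear combinations of the $Z_a'$. It shows that the characteristic function of $(Z'_1,\dots,Z'_l)$ given $(x_1,\dots,x_l)$ converges in probability to that of $l$ independent standard normal variables. So the $2l$ variables $\omega_{i_a},Z_{n,i_a}$ converge jointly to independent limits.

The conditional probability that all $l$ pixels are counted therefore tends to $(t\Lambda_t)^l$. Multiplying by $(tn)^{-l}$ and by the number of tuples gives $\Lambda_t^l$, as required. ∎

## 5 CONCLUSIONS

For NL-means over known similar patches with fixed parameters, we have replaced the bound (1) by an exact law of the iterated logarithm, for any independent noise of finite positive variance. When all moments are finite, one exponent $\beta$ governs the error over all similar pixels in every $\ell^q$ norm. For Gaussian and mixed noise with symmetric weights, the root mean squared error keeps the one-pixel rate. The largest error loses a factor $n^\beta$, up to logarithms, and has a Fréchet limit which does not depend on the overlaps. We have not treated the selection of similar patches from the data, nor the impulse-detecting weights of the Non-Local Mixed Filter of (Hu et al., 2012).
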